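\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry,hyperref}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\tfrac12\Delta}
\newcommand{\dif}{\mathrm{dif}}
\newcommand{\pol}{\mathrm{pol}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}
\title[Instability of Brownian martingale transport]{Instability of Brownian martingale transport in dimension $\boldsymbol{d\geq2}$ and the unique continuous Skorokhod embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the line, martingale optimal transport is a case of the optimal Skorokhod embedding problem, and it is stable. Br\"uckerhoff and Juillet showed that martingale transport is unstable in $\R^d$ for $d\geq2$. We determine the stability of the embedding problem in $\R^d$, for a fixed initial law and arbitrary targets with finite second moment. For $d\ge2$ it is unstable at every target with more than one embedding. Nevertheless, exactly one way of choosing an embedding is continuous in the target: killing at a rate that depends only on the current position. We also identify all possible limits of the sets of embeddings along convergent targets. They are given by a concave constraint at each point of space, and every such constraint occurs. Finally, stability holds along a given sequence if and only if the potentials converge in capacity, which is automatic for $d=1$.
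\end{abstract}
\maketitle

\section{Introduction}

Fix a probability measure $\mu$ on $\R^d$ with finite second moment, and let $B$ be a Brownian motion with $B_0\sim\mu$. Stopping times may be randomized. We identify a stopping time $\tau$ with the law of $(B,\tau)$ and use weak convergence of these laws. Put
\[
\T(\nu):=\{\tau:\ \E[\tau]<\infty,\ B_\tau\sim\nu\},\qquad \N:=\{\nu:\ \T(\nu)\neq\emptyset\}.
\]
The set $\N$ of \emph{targets} carries the Wasserstein distance $\mathcal W_2$. For a bounded continuous cost $c$, the optimal Skorokhod embedding problem \cite{BeCoHu} is
\begin{equation}\label{OSEP}\tag{OSEP}
V_c(\nu):=\min_{\tau\in\T(\nu)}\E[c(B,\tau)].
\end{equation}
All $\tau\in\T(\nu)$ have the same \emph{occupation density} $u$, defined by $\E\int_0^\tau f(B_t)\de t=\int fu\de x$. Indeed, $u$ is the only integrable solution of
\[
\Lap u=\nu-\mu ,
\]
that is, the difference of the Newtonian potentials of $\mu$ and $\nu$. We write $u_n$ for the occupation density of a target $\nu_n$.

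For $d=1$ the laws of $(B_0,B_\tau)$, $\tau\in\T(\nu)$, are exactly the martingale couplings of $\mu$ and $\nu$. Martingale transport on the line thus has two extensions to $\R^d$. One allows all martingale couplings. The other allows only those produced by Brownian motion \cite{GhKiLi,GhKiPa}. This paper is about the second.

\subsection*{Stability in d $\boldsymbol{=1}$}
For a sequence $\nu_n\to\nu$ in $\N$, the three stability properties discussed in \cite{BrJu} take the following form.
\begin{itemize}
\item[(S1)] For every $c$, limit points of optimizers for $\nu_n$ are optimizers for $\nu$.
\item[(S2)] For every $c$, $V_c(\nu_n)\to V_c(\nu)$.
\item[(S3)] Every $\tau\in\T(\nu)$ is the limit of a sequence $\tau_n\in\T(\nu_n)$.
\end{itemize}
For martingale couplings on the line, (S1) and (S2) are due to Backhoff-Veraguas and Pammer \cite{BaPa} and Wiesel \cite{Wi}, and (S3) to Beiglb\"ock, Jourdain, Margheriti and Pammer \cite{BeJoMaPa}. These results allow both marginals to vary. Guo \cite{Gu} obtained stability results for one-dimensional embeddings.

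\subsection*{Instability in d $\boldsymbol{\geq2}$}
Br\"uckerhoff and Juillet \cite{BrJu} disproved all three properties for martingale couplings in the plane. They fix the initial law and approximate one particular target by targets with a unique coupling. More recently, instability has been found for stretched Brownian motion \cite{BeHaPa}, and stability has been proved under assumptions on a reference coupling \cite{Er,MaWi}. The example of \cite{BrJu} raises three questions. Does any choice of transport survive all perturbations? Which problem does one obtain in the limit? Which perturbations are harmless? We answer them for \eqref{OSEP}.

The answers compare the paths that stop at a point with the paths that pass through it. A \emph{weight} is a bounded process $H$, adapted to the augmented filtration of $B$, whose paths have a common Lipschitz constant. For $\tau\in\T(\nu)$ define a measure $\nu[H]$ and a function $u[H]$ by
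\[
\int f\de\nu[H]=\E[H_\tau f(B_\tau)],\qquad \int f\,u[H]\de x=\E\int_0^\tau H_tf(B_t)\de t,
\]
and set
\[
g[H]:=\frac{\mathrm d\nu[H]}{\mathrm d\nu},\qquad h[H]:=\frac{u[H]}{u}.
\]
Thus $g[H](x)$ is the mean weight of the paths stopped at $x$, and $h[H](x)$ is that of the paths visiting $x$.

Every finite measure splits as $\rho=\rho_\dif+\rho_\pol$, where $\rho_\pol$ is carried by a polar set and $\rho_\dif$ is \emph{diffuse}, meaning that it charges no polar set. We use the quasi-continuous versions of $u$ and $u[H]$, which are defined outside a polar set. Both $g[H]$ and $h[H]$ are then defined almost everywhere for the measure
\[
\nu^\circ:=\one_{\{u>0\}}\,\nu_\dif .
\]
We call $\tau$ a \emph{Markov embedding} if $g[H]=h[H]$ holds $\nu^\circ$-a.e.\ for every weight $H$.

\begin{theorem}\label{thm:markov}
\textup{(i)} In every dimension, each $\nu\in\N$ has exactly one Markov embedding $\tau_\nu$, and $\nu\mapsto\tau_\nu$ is continuous. If $\nu=\kappa u\de x$ with $\kappa\ge0$ locally bounded, then
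\[
\mathbb P(\tau_\nu>t\mid B)=\exp\Big(-\int_0^t\kappa(B_s)\de s\Big).
\]
\textup{(ii)} Let $d\geq2$. The targets with exactly one embedding are dense in $\N$. Any selection of embeddings on $\N$ that is continuous at $\nu$ takes the value $\tau_\nu$ there. For all $c$ and $\nu$,
\begin{equation}\label{eq:limsup}
\limsup_{\nu'\to\nu}V_c(\nu')=\E[c(B,\tau_\nu)],
\end{equation}
and $V_c$ is continuous at $\nu$ if and only if $\tau_\nu$ is optimal.
\end{theorem}

Hence, for $d\ge2$, all value functions are continuous at $\nu$ only if $\T(\nu)$ is a singleton. Those with costs $c(B_0,B_\tau)$ are all continuous only if there is a single Brownian coupling of $\mu$ and $\nu$.

For example, let $d=4$, $\mu=\delta_0$, and let $\nu$ be the standard Gaussian law. Integrating the heat kernel over $[0,1]$ gives $\kappa(x)=|x|^2/2$. The obvious embedding $\tau\equiv1$, which is Root's, does not survive all perturbations of $\nu$. The only one that does is killing at rate $|B_t|^2/2$.

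Next we describe all limit problems. A \emph{profile} is a Borel function $\Phi:\R^d\times[0,1]\to[0,1]$ such that each $\Phi(x,\cdot)$ is continuous and concave with $\Phi(x,1)=1$. We extend it by $\Phi(x,h)=1$ for $h>1$, and put
\[
\T_\Phi(\nu):=\big\{\tau\in\T(\nu):\ g[H]\leq\Phi(\cdot,h[H])\ \ \nu^\circ\text{-a.e., for all weights }0\leq H\leq1\big\}.
\]
The smallest profile, $\Phi(x,h)=h$, gives $\{\tau_\nu\}$. The largest, $\Phi\equiv1$, gives $\T(\nu)$. If $\nu=\kappa u\de x$ and $k\geq1$, the profile $\min(kh,1)$ bounds the stopping intensity by $k\kappa(B_t)$. Convergence of compact sets is understood in the Hausdorff sense.

\begin{theorem}\label{thm:limits}
Let $d\geq2$ and $\nu\in\N$.
\begin{itemize}
\item[(i)] Every sequence $\nu_n\to\nu$ in $\N$ has a subsequence along which $\T(\nu_n)\to\T_\Phi(\nu)$ for some profile $\Phi$. Along it, $V_c(\nu_n)\to\min_{\tau\in\T_\Phi(\nu)}\E[c(B,\tau)]$ for all $c$.
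\item[(ii)] For every profile $\Phi$ there is a sequence $\nu_n\to\nu$ in $\N$ with $\T(\nu_n)\to\T_\Phi(\nu)$.
\end{itemize}
\end{theorem}

The last result says when no constraint appears. Let $\capa$ be the capacity associated with $1-\Lap$.

\begin{theorem}\label{thm:capacity}
Let $d\geq1$ and $\nu_n\to\nu$ in $\N$. Each of \textup{(S1), (S2), (S3)} is equivalent to
\begin{equation}\label{eq:cap}
\capa\{|u_n-u|>\varepsilon\}\to0\qquad\text{for all }\varepsilon>0.
\end{equation}
For $d=1$ this condition always holds.
\end{theorem}

\begin{remark}[Earlier work]
Theorem \ref{thm:markov} has two close predecessors. Hansen and Netuka \cite{HaNe} proved that harmonic measures are dense among Jensen measures for $d\geq2$. The density statement in (ii) is a version of their theorem, for which we give a short proof. Baxter, Dal Maso and Mosco \cite{BaDaMo} described limits of hitting times as killing times, the probabilistic side of the ``strange term'' of \cite{CiMu}. Our theorem parametrizes killing times by their target and shows that this is the only continuous solution of the embedding problem. For related Markovian constructions see \cite{CoHoOb,So}.

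Theorems \ref{thm:limits} and \ref{thm:capacity} concern the whole set of embeddings, and we know of no earlier result of this kind. A variational relative of Theorem \ref{thm:limits} is the description of $\Gamma$-limits of obstacles in \cite{DaLo}. Our proof uses shadows \cite{Ro,BeJu,BrHu}, in a decomposition related to \cite{Fi}, and the comparison of dichotomies of Blackwell \cite{Bl} and Torgersen \cite{To}.
\end{remark}

\section{Proofs}

All measures are finite. Integrable functions are identified with measures, $\|\cdot\|$ is the total variation norm, and $o(1)$ is a term whose norm tends to zero. Let $L_\lambda=\lambda-\Lap$, with inverse $R_\lambda$ for $\lambda>0$, and write $L=L_1$, $R=R_1$. A \emph{potential} is a function $R\eta$ with $\eta\geq0$.

Let $\D$ be the space of $v\in L^1$ for which $\Delta v$ is a measure, with norm $\|v\|_\D=\|Lv\|$. The measure $\Delta v$ has total mass zero, and it vanishes only if $v=0$. The formula $v=R(Lv)^+-R(Lv)^-$ gives the quasi-continuous version of $v$. Pointwise relations are meant quasi-everywhere (q.e.), that is, outside a polar set. Put
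\[
\Gamma(f):=\inf\{\|\eta\|:\ \eta\geq0,\ f\leq R\eta\}.
\]
This functional is monotone and sublinear, and $\capa(E)=\Gamma(\one_E)$. We use four classical facts.

\begin{itemize}
\item[(K)] \emph{Kato's inequality in its precise form} \cite{Fu,BrPo,An}. If $v\in\D$ and $\lambda\geq0$, then $v^+\in\D$ and $(L_\lambda v^+)_\pol=((L_\lambda v)_\pol)^+$. The measure $(L_\lambda v^+)_\dif$ equals $(L_\lambda v)_\dif$ on $\{v>0\}$ and is nonpositive on $\{v\leq0\}$. In particular, $L_\lambda v^+\leq(L_\lambda v)^+$.
\item[(C)] \emph{Continuity principle} \cite{La}. Call a measure $m\geq0$ \emph{regular} if it has compact support and $Rm$ is finite and continuous. A diffuse positive measure becomes regular after removing a set of arbitrarily small measure.
\item[(R)] \emph{Rost's theorem} \cite{Ro}. Let $\lambda>0$, $\alpha\geq0$, $0\leq v\in\D$ and $L_\lambda v\leq\alpha$. There is a stopping time $\sigma\le\infty$ for Brownian motion started from $\alpha$ with $\E_\alpha\int_0^\sigma e^{-\lambda t}f(B_t)\de t=\int fv\de x$ for all bounded $f$.
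\item[(B)] \emph{Baxter--Chacon convergence} \cite{BaCh77,BeCoHu}. Weak limits of stopping times are stopping times. If $\tau_n\to\tau$, then $\E F(B,\tau_n)\to\E F(B,\tau)$ for every bounded measurable $F$ that is continuous in time.
\end{itemize}

\begin{lemma}\label{lem:pot}
\textup{(a)} Let $v_n\to v$ in $L^1$, with $(v_n)$ bounded in $\D$. Then $\nabla v_n\to\nabla v$ in $L^1$, and $v_n\to v$ in measure for every diffuse measure. If $(v_n)$ decreases, it also converges in capacity.

\textup{(b)} Let $v\in\D$, let $Z$ be compact with $|Lv|_\pol(Z^c)<\delta$, and let $N$ be a neighbourhood of $Z$. Then $\Gamma(v\one_{N^c}-M\one_D)<\delta$ for some $M>0$ and some closed ball $D$.

\textup{(c)} Let $v_n\in\D$, $v_n\to0$ in $L^1$ and $Lv_n\leq m+\zeta_n$, where $m,\zeta_n\geq0$ and $m$ is diffuse. Then $\limsup\Gamma(v_n)\leq\limsup\|\zeta_n\|$.
\end{lemma}

\begin{proof}
Let $\alpha\geq0$ and let $T$ be the exit time of a ball $D$. Outside $D$, the potential $R\alpha$ equals that of $\E_\alpha[e^{-T};B_T\in\cdot\,]$. Hence
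\begin{equation}\label{eq:tail}
\Gamma(\one_{D^c}R\alpha)\to0\qquad\text{as }D\uparrow\R^d.
\end{equation}
For $\lambda\geq1$ and $v\in\D$ we have
\begin{equation}\label{eq:res}
v=R_\lambda Lv+(\lambda-1)R_\lambda v.
\end{equation}
Taking $v=Rm$ shows that $\|R_\lambda m\|_\infty\to0$ as $\lambda\to\infty$ when $m$ is regular.

(a) We may assume $v=0$. For regular $m$, \eqref{eq:res} gives
\[
\|\nabla v_n\|\leq C\lambda^{-1/2}(\|v_n\|_\D+\lambda\|v_n\|),\qquad
\int|v_n|\de m\leq\|R_\lambda m\|_\infty(\|v_n\|_\D+\lambda\|v_n\|).
\]
Let $n\to\infty$, then $\lambda\to\infty$, and use (C). If $(v_n)$ decreases, its pointwise limit vanishes a.e.\ for every diffuse measure, hence q.e. Remove from a closed ball an open set of small capacity, off which all $v_n$ are continuous and tend to zero. Dini's theorem and \eqref{eq:tail} give the last claim.

(b) Up to a measure of mass less than $\delta$, $|Lv|$ is the sum of a regular measure and a measure on $Z$. Both have bounded potentials on $N^c$. Now use \eqref{eq:tail}.

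(c) By \eqref{eq:res}, $v_n\leq R_\lambda m+R\zeta_n+\lambda R|v_n|$. For regular $m$, the bound $R_\lambda m\leq\|R_\lambda m\|_\infty\one_D+\one_{D^c}Rm$ shows that $\Gamma(R_\lambda m)\to0$. By (C) this extends to diffuse $m$.
\end{proof}

For $\tau\in\T(\nu)$ and a weight $H$ with time derivative $\dot H$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\Lap u[H]=\nu[H]-\mu[H]-u[\dot H],\qquad \mu[H]:=\E[H_0;B_0\in\cdot\,].
\end{equation}
In particular $u[H]\in\D$. Polar sets are not visited at positive times. So the mass $\nu_\pol$ is stopped at time zero, and $\nu_\pol\leq\mu$.

\begin{lemma}\label{lem:stop}
\textup{(a)} Statement \textup{(R)} also holds for $\lambda=0$. If $\nu\in\N$ and $\sigma$ has occupation density $v\leq u$, there is $\tau\in\T(\nu)$ with $\tau\geq\sigma$ and $\E[\tau-\sigma]=\|u-v\|$.

\textup{(b)} If $\mathcal W_2(\nu_n,\nu)\to0$ and $\tau_n\in\T(\nu_n)$, then $(\tau_n)$ is relatively compact, with limit points in $\T(\nu)$. If $\tau_n\to\tau$ and $H$ is a weight, then $\nu_n[H]\to\nu[H]$ weakly, $u_n[\dot H]\to u[\dot H]$ setwise, and $u_n[H]\to u[H]$ in $L^1$. Convergence in $\N$ is equivalent to $L^1$-convergence of the occupation densities.
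\end{lemma}

\begin{proof}
(a) Since $Lv\leq\alpha+v$, (R) gives a stopping rule whose discounted occupation kernel $V\leq R$ satisfies $(\alpha+v)V=v$. Start from $\alpha$ and restart this rule at the jumps of an independent Poisson process of rate one. The resulting occupation density is $\sum_{k\geq1}\alpha V^k=v-z$, where $z$ is the decreasing limit of $vV^k$. We have $0\le z=zV\leq Rz$ and $\|Rz\|=\|z\|$. Thus $z=Rz$ and $z=0$. For the second claim, apply the first to $u-v$ and the law of $B_\sigma$.

(b) We have $d\,\E[\tau_n]=\int|x|^2\de(\nu_n-\mu)$, so $(\tau_n)$ is tight. A limit $\tau$ is integrable and embeds $\nu$. The same identity gives $\E[\tau_n]\to\E[\tau]$, so $(\tau_n)$ is uniformly integrable. The first two convergences now follow from (B), as does the setwise convergence of $u_n[H]$. By \eqref{eq:ito}, the measures $Lu_n[H]$ converge weakly and have tight variations. Convolution with the integrable kernel of $R$ gives convergence in $L^1$. Taking $H=1$ yields $u_n\to u$. Conversely, $u_n\to u$ in $L^1$ implies convergence of the targets as distributions and of their second moments.
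\end{proof}

The next lemma passes a sign condition to the limit, although the measures involved converge only weakly.

\begin{lemma}\label{lem:sign}
Let $z_n\to z$ in $L^1$, with $(z_n)$ bounded in $\D$. Suppose that $\Lap z_n=\rho_n-f_n$, where $f_n\to f$ setwise, $|\rho_n|_\pol\leq C\mu$, and $(\rho_n)_\dif\geq0$ on $\{z_n>0\}$. Then $\rho:=\Lap z+f$ satisfies $\rho_\dif\geq0$ on $\{z>0\}$.
\end{lemma}

\begin{proof}
By the Vitali--Hahn--Saks theorem, $f_n=k_nm$ for a measure $m\geq\mu$ and a uniformly integrable sequence $(k_n)$. By (K),
\[
\Lap z_n^+\geq-\one_{\{z_n>0\}}k_n\,m_\dif-(C+|k_n|)\,m_\pol .
\]
Along a subsequence, the densities on the right converge weakly in $L^1(m)$, say to $-k$. Then $\Lap z^+\geq-km$. By Lemma \ref{lem:pot}(a), $\one_{\{z_n>0\}}\to1$ in $m_\dif$-measure on $\{z>0\}$. Hence $km_\dif=f_\dif$ on this set. There we also have $(\Delta z^+)_\dif=(\Delta z)_\dif$ by (K).
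\end{proof}

\subsection*{The Markov embedding}
We first reduce the past of a path to finitely many states. A \emph{record} consists of a rate $\lambda\geq1$, an integer $k$ and a finite Borel partition of $\R^d$. Let $\vartheta_1<\vartheta_2<\dots$ be the jumps of an independent Poisson process of rate $\lambda$. For $t<\vartheta_{k+1}$, let $I_t$ be the word that lists the cells containing $B_{\vartheta_i}$ for $\vartheta_i\leq t$. For $t\geq\vartheta_{k+1}$ put $I_t=*$.

Define a decoding map $\mathsf d(w,x)$ as follows. For a word of length $j\geq1$, it returns the time $j/\lambda$ and the polygonal path through fixed points of the cells at times $1/\lambda,\dots,j/\lambda$, constant before and after. For the empty word it returns the time $0$ and the constant path $x$. For $*$ it returns a fixed value. Given $\varepsilon>0$, path continuity and the law of large numbers provide a record, with $k$ as large as we like, such that
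\begin{equation}\label{eq:decode}
\mathbb P\big(\mathsf d(I_t,B_t)\text{ is within $\varepsilon$ of }(B_{\cdot\wedge t},t)\text{ for all }t\leq1/\varepsilon\big)\geq1-\varepsilon .
\end{equation}
The law of $(B,\tau)$ is a continuous function of the law of $(B_{\cdot\wedge\tau},\tau)$, obtained by appending a Brownian path. It therefore suffices to compare stopping times through their records.

The processes $H^w_t=\mathbb P(I_t=w\mid B)$ are weights, and their sum, including $w=*$, is one. For $\tau\in\T(\nu)$ put $v_w=u[H^w]$ and $\beta_w=\nu[H^w]$. With the Poisson process independent of $(B,\tau)$, $\beta_w$ is the law of $B_\tau$ on $\{I_\tau=w\}$. For words, \eqref{eq:ito} reads
\begin{equation}\label{eq:words}
L_\lambda v_w=\alpha_w-\beta_w,\qquad\alpha_\emptyset=\mu,\qquad\alpha_{wC}=\lambda\one_Cv_w,
\end{equation}
where $wC$ is $w$ followed by the cell $C$. On polar sets, $\beta_\emptyset=\nu$ and the other $\beta_w$ vanish.

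\begin{proof}[Proof of Theorem \ref{thm:markov}]
\emph{Uniqueness.} Let $\tau,\tau'$ be Markov embeddings of $\nu$, and fix a record. Suppose that $\alpha_w=\alpha'_w$, and put $z=v_w-v_w'$. Then $L_\lambda z=\beta_w'-\beta_w$ is diffuse. On $\{z>0\}\subset\{u>0\}$ it equals $-(z/u)\nu^\circ$. By (K), $L_\lambda z^+\leq0$, so $z^+=0$. By symmetry $z=0$. Induction on the length gives $\beta_w=\beta_w'$ for all words. By \eqref{eq:decode}, $\tau=\tau'$.

\emph{Closedness.} Let $\nu_n\to\nu$, and suppose that Markov embeddings $\tau_n\in\T(\nu_n)$ converge to $\tau$. For any weight $H$, the measure $\nu_n[H]_\dif$ is nonnegative on $\{u_n[H]>0\}$. By \eqref{eq:ito} and Lemmas \ref{lem:stop} and \ref{lem:sign}, $\nu[H]_\dif\geq0$ on $\{u[H]>0\}$. Applying this to $\pm(H-q)$ for all rational $q$ shows that $\tau$ is Markov.

\emph{Existence.} First let $\nu=\kappa u\de x$ with $\kappa$ locally bounded, and let $\tau$ be the killing time with rate $\kappa(B_t)$. Its occupation density $v_\varepsilon$, discounted at rate $\varepsilon$, solves $(L_\varepsilon+\kappa)v_\varepsilon=\mu$. Thus $z=v_\varepsilon-u$ satisfies $L_\varepsilon z=-\kappa z-\varepsilon u$, and (K) gives $z\leq0$. Letting $\varepsilon\to0$, we find that $\tau$ is integrable and that the law of $B_\tau$ is at most $\kappa u=\nu$. Hence $\tau\in\T(\nu)$. It is Markov because $\nu[H]=\kappa u[H]$.

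For general $\nu$, the target $\lambda R_\lambda\nu$ has occupation density $u+R_\lambda\nu$, and hence the bounded rate
\[
\kappa_\lambda=\frac{\lambda R_\lambda\nu}{u+R_\lambda\nu}.
\]
It tends to $\nu$ as $\lambda\to\infty$. Compactness and closedness give a Markov embedding of $\nu$. Together with uniqueness, they also give continuity. This proves (i).

\emph{Item (ii).} If $\nu^\circ=0$, every embedding is Markov, so there is only one. We show that such targets are dense. Truncating an embedding, we may assume that it stops no later than the exit time of an open ball $O$. Then $u=G(\mu-\nu)$, where $G$ is the Green kernel of $O$, extended by zero. Choose finitely supported measures $a_n\geq0$ on $O$ that converge weakly to $\nu|_O$, and put
\[
u_n:=\big(G(\mu-a_n)\big)^+ .
\]
Then $u_n\in\D$ and $u_n\to u$ in $L^1$. Since $d\geq2$, the measure $a_n$ is carried by a polar set. By (K), the polar part of $-\Lap u_n$ is at most $\mu_\pol$. Its diffuse part equals $\mu_\dif$ on $\{u_n>0\}\subset O$ and is nonpositive elsewhere. So $\nu_n:=\mu+\Lap u_n$ is nonnegative and $\nu_n^\circ=0$. By Lemma \ref{lem:stop}, $\nu_n\in\N$ and $\nu_n\to\nu$.

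Every selection takes the value $\tau_{\nu_n}$ at $\nu_n$, and $\tau_{\nu_n}\to\tau_\nu$. Moreover $V_c(\nu')\leq\E[c(B,\tau_{\nu'})]$ for all $\nu'$, with equality at $\nu_n$. This gives \eqref{eq:limsup}. Finally, $V_c$ is lower semicontinuous by Lemma \ref{lem:stop}(b).
\end{proof}

\subsection*{The limit problems}
Let $\nu_n\to\nu$ in $\N$. A \emph{layering} of this sequence consists of nonnegative functions $u_n^j,u^j\in\D$ and nonnegative measures $\nu_n^j,\nu^j$, for $1\leq j\leq m$, such that $\sum_ju^j=u$, $\sum_j\nu^j=\nu$, and
\begin{equation}\label{eq:layer}
u_n^j=u^j+o(1),\qquad\Lap(u_n^j-u^j)=\nu_n^j-\nu^j+o(1),\qquad\Gamma\Big(\sum_ju_n^j-u_n\Big)\to0 .
\end{equation}
The masses of $\nu_n^j$ then converge, so $(u_n^j)_n$ is bounded in $\D$. The layering is \emph{ordered} if also
\[
\Big\|\sum_ju_n^j-u_n\Big\|_\D\to0,\qquad(\nu_n^j)_\pol\leq\mu,\qquad(\nu_n^l)_\dif\{u_n^j>0\}=0\quad\text{for }j<l .
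\]
Put $h_j=u^j/u$ and $g_j=\mathrm d\nu^j/\mathrm d\nu$. For $\nu^\circ$-a.e.\ $x$ and $h\geq0$, define
\[
\Psi(x,h):=\max\Big\{\sum_j\varphi_jg_j(x):\ \varphi\in[0,1]^m,\ \sum_j\varphi_jh_j(x)\leq h\Big\}.
\]
This is a profile. The next two lemmas show that it describes the limit set up to the thickness of the layers.

\begin{lemma}\label{lem:upper}
Suppose that the layering is ordered, and let $e=\max_ju^j$. Every limit point of a sequence $\tau_n\in\T(\nu_n)$ satisfies
\begin{equation}\label{eq:dom}
g[H]\leq\Psi(\cdot,h[H]+e/u)\quad\nu^\circ\text{-a.e., for all weights }0\leq H\leq1 .
\end{equation}
\end{lemma}

\begin{proof}
Summing \eqref{eq:layer} gives $\nu_n=\sum_j\nu_n^j+o(1)$. Hence $\beta_n:=\nu_n[H]\wedge\sum_j\nu_n^j$ equals $\nu_n[H]+o(1)$. For $J\leq m$ put
\[
z_n=\sum_{j\leq J}u_n^j-u_n[H],\qquad\rho_n=\sum_{j\leq J}\nu_n^j-\beta_n .
\]
On $\{z_n>0\}$ the measures $\nu_n^l$ with $l>J$ have no diffuse mass. Thus $(\rho_n)_\dif\geq0$ there. Along a subsequence on which $\tau_n$ converges, $\rho_n-\Lap z_n$ converges setwise, by \eqref{eq:ito} and \eqref{eq:layer}. Lemma \ref{lem:sign} yields
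\[
g[H]\leq\sum_{j\leq J}g_j\qquad\nu^\circ\text{-a.e.\ on }\Big\{h[H]<\sum_{j\leq J}h_j\Big\}.
\]
At a given point take the least such $J$. Then $\sum_{j\leq J}h_j\leq h[H]+e/u$, and \eqref{eq:dom} follows. If there is no such $J$, the right side of \eqref{eq:dom} is one.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $\tau\in\T(\nu)$ and every neighbourhood $\mathcal U$ of $\tau$ there is $\delta>0$ with the following property. Suppose that $\nu_n\to\nu$ has a layering for which $\tau$ satisfies \eqref{eq:dom} with some $e\geq0$, $\Gamma(e)<\delta$. Then $\T(\nu_n)$ meets $\mathcal U$ for all large $n$.
\end{lemma}

\begin{proof}
Fix a record that satisfies \eqref{eq:decode} and $\|v_*\|=\E(\tau-\vartheta_{k+1})^+<\varepsilon$. Here $v_w,\alpha_w,\beta_w$ are associated with $\tau$. Implied constants depend only on the record.

\emph{Step 1: reduction to densities.} Let $\nu'$ be a target with occupation density $u'$. Suppose that functions $0\leq\tilde v_w\in\D$, indexed by the words, satisfy
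\begin{equation}\label{eq:goal}
\sum_w\tilde v_w\leq u',\qquad\|u'-u\|+\sum_w\big(\|\tilde v_w-v_w\|+\|(L_\lambda\tilde v_w-\alpha_w)^+\|\big)\leq\delta' .
\end{equation}
We claim that $\T(\nu')$ meets $\mathcal U$ if first $\varepsilon$ and then $\delta'$ are chosen small enough.

By (R), there is a rule with initial measure $\tilde\alpha_w=\alpha_w\vee L_\lambda\tilde v_w$ and discounted occupation density $\tilde v_w$. We define a stopping time $\sigma$ by induction on the length of the word. Let $\alpha'_w$ be the distribution of the unstopped mass when $I$ enters $w$. Stop the part $\alpha_w'-\alpha_w'\wedge\tilde\alpha_w$ at once. Apply the rule for $w$ to the rest until the next Poisson time. At $\vartheta_{k+1}$, stop all remaining mass.

The occupation density $v_w'$ of $\sigma$ in state $w$ satisfies
\[
v_w'\leq\tilde v_w,\qquad\lambda\|\tilde v_w-v_w'\|\leq\|\tilde\alpha_w-\alpha_w'\|,\qquad\alpha'_\emptyset=\mu,\qquad\alpha_{wC}'=\lambda\one_Cv_w' .
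\]
By induction, $\|v_w'-v_w\|+\|\alpha_w'-\alpha_w\|=O(\delta')$. The law of $B_\sigma$ on $\{I_\sigma=w\}$ is $\alpha_w'-L_\lambda v_w'$, so it tends weakly to $\beta_w$ as $\delta'\to0$. Consequently the law of $\mathsf d(I_\sigma,B_\sigma)$ tends to that of $\mathsf d(I_\tau,B_\tau)$.

Since $\sum_w v'_w\le u'$, Lemma \ref{lem:stop}(a) extends $\sigma$ to some $\tau'\in\T(\nu')$ with $\E[\tau'-\sigma]\leq\varepsilon+O(\delta')$. Also $\E[\sigma]\leq\E[\tau]+\delta'$. The claim follows from Markov's inequality and \eqref{eq:decode}. The latter is uniform in time, so it applies even though $\sigma$ depends on the Poisson process.

\emph{Step 2: distributing the layers at one point.} We may assume that $e$ is a potential with $\|e\|_\D<\delta$. Call a matrix $(\varphi_{wj})$ admissible if $\varphi_{wj}\geq0$ and $\sum_w\varphi_{wj}\leq1$ for all $j$. Let $b_w=\mathrm d\beta_w/\mathrm d\nu$. We show that at $\nu_\dif$-a.e.\ point some admissible matrix satisfies
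\begin{equation}\label{eq:matrix}
v_w\leq\sum_j\varphi_{wj}u^j+e,\qquad\sum_j\varphi_{wj}g_j\leq b_w\qquad\text{for all }w .
\end{equation}
In this step we include $w=*$. Where $u=0$, take $\varphi_{wj}=b_w$. Elsewhere put $a_w=v_w/u$ and $r=e/u$.

Given $q\geq0$, apply \eqref{eq:dom} to $H=\sum_{w\in S}H^w$, where $S=\{w:qb_w>a_w\}$. Only finitely many sets $S$ occur, so one null set suffices. The definition of $\Psi$ gives
\[
\sum_w(qb_w-a_w)^+\leq r+\sum_j(qg_j-h_j)^+ .
\]
Each of the four families $a,b,g,h$ has sum one. Hence, equivalently,
\begin{equation}\label{eq:calls}
\sum_w(a_w-qb_w)^+\leq r+\sum_j(h_j-qg_j)^+ .
\end{equation}
For $s_w,t_w\geq0$, let $\psi(h,g)=\max_w(s_wh-t_wg)^+$ on $[0,\infty)^2$. By convexity and homogeneity, $\psi(h,g)=\int(h-qg)^+\theta(\mathrm dq)$ for a positive measure $\theta$ on $[0,\infty)$ of mass $\max_ws_w$. Integrating \eqref{eq:calls} gives
\[
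\sum_w\big(s_w(a_w-r)-t_wb_w\big)\leq\sum_j\psi(h_j,g_j)=\max_{\varphi\text{ admissible}}\sum_{w,j}\varphi_{wj}(s_wh_j-t_wg_j).
\]
By finite-dimensional separation, \eqref{eq:matrix} has a solution. Its first inequality alone can be solved q.e., by $\varphi_{wj}=v_w/u$, with $0/0=0$.

\emph{Step 3: a smooth choice.} Choose a compact polar set $Z$ with $\mu_\pol(Z^c)<\delta$. It has an open neighbourhood $N$ with
\[
\nu_\dif(N)<\delta,\qquad\Gamma(\one_N\lambda Ru)<\delta .
\]
Indeed, $\lambda Ru$ is bounded up to an arbitrarily small potential, by Lemma \ref{lem:pot}(b) applied with the empty set, and $\capa(N)$ can be made arbitrarily small. Let $\chi\in C_c^\infty(N;[0,1])$ equal one near $Z$.

We have $|Lu|_\pol\leq\mu_\pol$. By Lemma \ref{lem:pot}(b) and quasi-continuity, there is a compact set $K$ on which $u^j,v_w,e$ are finite and continuous, the first inequality of \eqref{eq:matrix} is solvable, and
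\[
\Gamma\big((1-\chi)u\one_{K^c}\big)<2\delta,\qquad\nu_\dif(K^c)<\delta .
\]
It is obtained by removing an open set of small capacity from a large ball. By Lusin's theorem there is a compact $K'\subset K$ with $\nu_\dif(K'^c)<2\delta$ on which $b_w,g_j$ are continuous and \eqref{eq:matrix} is solvable.

Put $\delta_1=\delta/(1+\capa K)$. Near each point of $K$, a constant admissible matrix satisfies the first inequality of \eqref{eq:matrix} on $K$ and the second on $K'$, both up to the error $\delta_1$. These conditions are convex in the matrix. A partition of unity thus gives a smooth, compactly supported, admissible field $\varphi^0$ that satisfies them on all of $K$ and $K'$ respectively. For words $w$ set
\[
\varphi_{wj}=(1-\chi)\varphi^0_{wj}+\chi\one_{\{w=\emptyset\}} .
\]
By \eqref{eq:words}, $v_w\leq\lambda Ru$ for $w\neq\emptyset$. Therefore
\begin{equation}\label{eq:p}
v_w-\sum_j\varphi_{wj}u^j\leq e+\delta_1\one_K+(1-\chi)u\one_{K^c}+\one_N\lambda Ru\leq p
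\end{equation}
for a potential $p$ with $\|p\|_\D=O(\delta)$. Moreover,
\begin{equation}\label{eq:tv}
\Big\|\Big(\sum_j\varphi_{wj}\nu^j-\beta_w\Big)^+\Big\|=O(\delta).
\end{equation}
To see this, note that the measure in parentheses vanishes on $Z$, and that its diffuse part is at most $\delta_1\nu$ on $K'\setminus N$. The remaining part of $\nu$ has mass $O(\delta)$.

\emph{Step 4: conclusion.} By \eqref{eq:layer} there are potentials $p_n\geq\sum_ju_n^j-u_n$ with $\|p_n\|_\D\to0$. Put
\[
y_w=v_w+\sum_j\varphi_{wj}(u_n^j-u^j)-p-p_n,\qquad\tilde v_w=y_w^+ .
\]
By \eqref{eq:p}, $\tilde v_w\leq(\sum_j\varphi_{wj}u_n^j-p_n)^+$. Summing gives $\sum_w\tilde v_w\leq(\sum_ju_n^j-p_n)^+\leq u_n$. Clearly $\limsup_n\|\tilde v_w-v_w\|=O(\delta)$.

By Lemma \ref{lem:pot}(a), $u_n^j\to u^j$ in $W^{1,1}$. So the terms of $L_\lambda y_w$ that contain derivatives of $\varphi$ are $o(1)$. As $L_\lambda(p+p_n)\geq0$, we obtain
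\[
L_\lambda y_w\leq\alpha_w-\beta_w+\sum_j\varphi_{wj}(\nu^j-\nu_n^j)+o(1).
\]
Drop $\nu_n^j\ge0$ and apply (K) and \eqref{eq:tv}. For large $n$ this gives \eqref{eq:goal} with $u'=u_n$ and $\delta'=O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
\emph{Item (i).} We decompose a target into successive shadows of $\alpha=\mu/m$. Suppose that $\nu'$ is reached from $r\alpha$, $r\geq1$, with occupation density $u'$. The set
\[
\mathcal A=\{v\in\D:\ v\geq0,\ \alpha+\Lap v\leq\nu'\}
\]
contains $u'/r$. It is stable under minima, by (K) and the identity $v\wedge v'=v-(v-v')^+$. It is stable under decreasing limits, since $\|\Lap v\|\leq2\|\nu'\|$ on $\mathcal A$. Hence it has a least element $v$. Put $\eta=\nu'-\alpha-\Lap v\geq0$.

By Lemma \ref{lem:stop}(a), $\nu'$ is reached from $\alpha+\eta$ with occupation density $v$. In particular, $\alpha+\eta$ has finite second moment. Take the Markov embedding for this pair, and the time-independent weight $H=\frac{\mathrm d\eta}{\mathrm d(\alpha+\eta)}(B_0)$. Then $v[1-H]$ belongs to $\mathcal A$ and is at most $v$. Minimality gives $v[H]=0$, so $\nu'[H]=\eta$ by \eqref{eq:ito}. Therefore $\eta\leq\nu'$, and the Markov property gives
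\[
\eta_\dif\{v>0\}=0 .
\]
Take $(v,\nu'-\eta)$ as a layer. The remaining target $\eta$ is reached from $(r-1)\alpha$ with occupation density $u'-v\geq0$.

Start with $\nu'=\nu_n$ and repeat this for $r=m,\dots,1$. We obtain $u_n=\sum_ju_n^j$ and $\nu_n=\sum_j\nu_n^j$, where $\Lap u_n^j=\nu_n^j-\mu/m$ and $(\nu_n^l)_\dif\{u_n^j>0\}=0$ for $j<l$. Minimality also gives $u_n^1\leq\dots\leq u_n^m$.

The targets $m\nu_n^j\leq m\nu_n$ are relatively compact in $\mathcal W_2$. Pass to a subsequence along which they converge for all $j$ and $m$. By Lemma \ref{lem:stop}(b), we get an ordered layering for each $m$. Denote its profile by $\Psi_m$ and its largest layer by $e_m=u^m$. The corresponding measure $\nu^m\leq\nu$ has mass $1/m$, so
\[
\Gamma(e_m)\leq\frac1m+\|e_m\|\leq\frac1m+\frac1d\int|x|^2\de\nu^m\longrightarrow0 .
\]
Define
\[
\Phi(x,h):=\inf_m\Psi_m\big(x,h+e_m(x)/u(x)\big),
\]
and $\Phi=1$ where this is undefined. It is concave and upper semicontinuous in $h$, hence continuous, so it is a profile. By Lemma \ref{lem:upper}, all limit points of the sets $\T(\nu_n)$ lie in $\T_\Phi(\nu)$. By Lemma \ref{lem:lower}, every element of $\T_\Phi(\nu)$ is a limit. With Lemma \ref{lem:stop}(b), this gives Hausdorff convergence and convergence of the values.

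\emph{Item (ii).} Fix $m$. Put $G_1=\Phi(\cdot,\frac1m)$, $G_j=\Phi(\cdot,\frac jm)-\Phi(\cdot,\frac{j-1}m)$ for $2\leq j\leq m$, and $G_{m+1}=0$. By concavity, the diffuse measures $\rho_l=m(G_l-G_{l+1})\nu^\circ$ are nonnegative. Choose finitely supported measures $a_{n,l}\geq0$ that avoid the atoms of $\mu$ and converge weakly to $\rho_l$. By Lemma \ref{lem:pot}(c), there are $\eta_n\geq0$ with $\|\eta_n\|\to0$ and
\[
y_{n,l}:=R(a_{n,l}-\rho_l+\eta_n)\geq0 .
\]
Also $y_{n,l}\to0$ in $L^1$. Set $U_n^j=(u-\sum_{l\geq j}y_{n,l})^+$, so that $U_n^1\leq\dots\leq U_n^m\leq u$. Define
\begin{align*}
u_n^j&=U_n^j/m,& m\nu_n^j&=\nu_\pol+\one_{\{U_n^j=0\}}(\mu+\Lap U_n^j)_\dif,\\
u^j&=u/m,& m\nu^j&=\nu+(mG_j-1)\nu^\circ .
\end{align*}
These measures are nonnegative, the first by (K), and $\sum_j\nu^j=\nu$. Since $d\geq2$, each $a_{n,l}$ is carried by a polar set. It is also singular to $\mu$. So (K) gives $(-\Lap U_n^j)_\pol=\mu_\pol-\nu_\pol+o(1)$, and then
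\[
m\nu_n^j-\Lap U_n^j=\mu+\one_{\{U_n^j>0\}}(mG_j-1)\nu^\circ+o(1).
\]
The indicator tends to one in $\nu^\circ$-measure by Lemma \ref{lem:pot}(a). The right side is therefore $m\nu^j-\Lap u+o(1)$. This proves the first two conditions in \eqref{eq:layer}.

Summing, $\tilde u_n=\sum_ju_n^j$ satisfies $-\Lap\tilde u_n\leq\mu+\zeta_n$, with $\zeta_n\geq0$ and $\|\zeta_n\|\to0$. Realize $\tilde u_n$ as an occupation density from $\mu+\zeta_n$ by Lemma \ref{lem:stop}(a). Let $u_n$ and $\nu_n$ be the occupation density and the target of the part started from $\mu$. Then
\[
0\leq\tilde u_n-u_n\leq u,\qquad\|\Lap(\tilde u_n-u_n)\|\leq2\|\zeta_n\| .
\]
The sequence $\tilde u_n-u_n$ is weakly relatively compact in $L^1$. Its limit points are harmonic, hence zero. Being nonnegative, it tends to zero in $L^1$, and so in $\D$. Thus $\nu_n\to\nu$, and we have a layering. It is ordered because the sets $\{U_n^j=0\}$ decrease in $j$.

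Its profile $\Psi$ is the linear interpolation of the points $(0,0)$ and $(\frac jm,\Phi(x,\frac jm))$. Hence
\[
\Psi(x,h)\leq\Phi(x,h)\leq\Psi(x,h+1/m).
\]
Apply Lemmas \ref{lem:upper} and \ref{lem:lower} with $e=u/m$. All limit points of the sets $\T(\nu_n)$ lie in $\T_{\Phi_m}(\nu)$, where $\Phi_m(x,h)=\Phi(x,h+1/m)$. Given finitely many neighbourhoods of points of $\T_\Phi(\nu)$, the set $\T(\nu_n)$ meets all of them if first $m$ and then $n$ are large.

Every set $\T_\Phi(\nu)$ is compact. Indeed, along a convergent sequence in $\T(\nu)$, the functions $g[H]$ converge weakly in $L^1(\nu)$, and $h[H]$ converges in $\nu^\circ$-measure. The compact sets $\T_{\Phi_m}(\nu)$ decrease to $\T_\Phi(\nu)$, so they converge to it. A diagonal choice of $m$ and $n$ completes the proof.
\end{proof}

\subsection*{The stable sequences}

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
By Lemma \ref{lem:stop}(b), (S3) implies (S2), and (S2) is equivalent to (S1). If (S3) fails, a subsequence of $\T(\nu_n)$ converges to a proper compact convex subset of $\T(\nu)$. A separating cost then violates (S2). For $d=1$, Lemma \ref{lem:pot}(a) gives $u_n\to u$ in $W^{1,1}(\R)$, hence uniformly, so \eqref{eq:cap} holds.

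\emph{From \eqref{eq:cap} to (S3).} Given $\delta$, choose $\chi$ as in Step 3 of Lemma \ref{lem:lower}. Then $\|\chi\nu-\nu_\pol\|\leq2\delta$. By Lemma \ref{lem:pot}(b), there are $M$, $D$ and a potential $p$ with $\|p\|_\D<\delta$ such that, for all $\varepsilon>0$,
\[
(1-\chi)(u-u_n)\leq p+\varepsilon\one_D+M\one_{\{u-u_n>\varepsilon\}} .
\]
So $\hat u_n=(1-\chi)u+\chi u_n\geq0$ satisfies $\limsup\Gamma(\hat u_n-u_n)\leq\delta$. Also $\Lap(\hat u_n-u)=\chi\nu_n-\chi\nu+o(1)$. Letting $\delta$ tend to zero slowly with $n$, we obtain the layering
\[
(u_n^1,\nu_n^1)=(u^1,\nu^1)=(0,\nu_\dif),\qquad(u_n^2,\nu_n^2)=(\hat u_n,\chi_n\nu_n),\qquad(u^2,\nu^2)=(u,\nu_\pol).
\]
Its profile is $\Psi\equiv1$. Lemma \ref{lem:lower} gives (S3).

\emph{From (S3) to \eqref{eq:cap}.} By Lemma \ref{lem:pot}(a), $R_\lambda\rho\to0$ in capacity as $\lambda\to\infty$, for every $\rho\geq0$. Since
\begin{equation}\label{eq:above}
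u_n-u\leq R_\lambda\nu+\lambda R|u_n-u|,
\end{equation}
$(u_n-u)^+$ always tends to zero in capacity. For the other half we construct an embedding whose stopping can be anticipated from the path.

Fix $\tau_0\in\T(\nu)$ and $s>0$. Let $\alpha$ be the law of $B_s$ on $\{\tau_0>s\}$, which is diffuse. Let $v$ be the occupation density of $[s\wedge\tau_0,\tau_0]$. Then $v$ is the occupation density of a nonrandomized stopping time $\sigma$ started from $\alpha$. This is classical \cite{BaCh74,FaFi}, and we recall an argument. By exhaustion, there is an a.s.\ maximal nonrandomized $\sigma$ with occupation density $v_\sigma\leq v$. Put $v'=v-v_\sigma$. Then $-\Lap v'\leq\alpha'$, where $\alpha'$ is the diffuse law of $B_\sigma$. If $\alpha'\{v'>0\}=0$, then (K) gives $\Delta v'\geq0$, so $v'=0$. Otherwise $\alpha'$ has a nonzero regular restriction to a subset of some $\{v'>q\}$, $q>0$. Let this part continue until $v'(B)\leq q$ or until time $1/\lambda$ has passed. This extra time is positive, because $v'$ is continuous along Brownian paths. For large $\lambda$ its occupation density is at most $q\one_{\{v'>q\}}\leq v'$. This contradicts maximality.

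Let $S$ be $s$ plus the time $\sigma$ applied to the path after $s$. Define $\tau=\tau_0$ on $\{\tau_0\leq s\}$ and $\tau=S$ otherwise. Then $\tau\in\T(\nu)$ and $\tau\le S$. As a positive stopping time of the Brownian filtration, $S$ is announced by stopping times $S_i\uparrow S$ with $S_i<S$. Consider the weight
\[
H_t=1\wedge\max\{(2-t/s)^+,\,M(t-S_i)^+\}.
\]
We have $u[H]\leq\exp(2)R_{1/s}\mu+y_i$, where $y_i$ is the occupation density of $[\tau\wedge S_i,\tau]$. By Lemma \ref{lem:pot}(a), $y_i\downarrow0$ in capacity. Moreover $H_\tau\to1$ a.s.\ as $M\to\infty$. Given $\varepsilon,\delta>0$, choose $s$, then $i$, then $M$, so that
\[
\capa\{u[H]>\varepsilon\}<\delta,\qquad\|\nu[1-H]\|<\varepsilon\delta .
\]
By (S3) there are $\tau_n\in\T(\nu_n)$ with $\tau_n\to\tau$. The functions $z_n=u[1-H]-u_n[1-H]$ tend to zero in $L^1$. By \eqref{eq:ito}, $Lz_n\leq\nu_n[1-H]+Cu+o(1)$, where $C$ depends on $H$. Lemma \ref{lem:pot}(c) gives $\limsup\Gamma(z_n)\leq\varepsilon\delta$. Since $u-u_n\leq u[H]+z_n$, we conclude that $\limsup\capa\{u-u_n>2\varepsilon\}\leq2\delta$.
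\end{proof}

\begin{remark}[Variations]
Let $d\geq2$, and let $\gamma_t$ be the heat kernel.
\begin{itemize}
\item[(i)] Smoothness of the targets does not prevent instability. The approximation $\nu*\gamma_t\to\nu$ satisfies \eqref{eq:cap}, because it increases $u$ by at most $\exp(1)R_{1/t}\nu$. By a diagonal argument, the targets in Theorem \ref{thm:limits}(ii) can be taken with smooth positive densities. Uniform integrability of the densities does give stability, by \eqref{eq:above} and Lemma \ref{lem:pot}(c) applied to $u-u_n$.
\item[(ii)] No selection is jointly continuous in $(\mu,\nu)$, so the initial law has to be fixed in Theorem \ref{thm:markov}. Take $\mu=\gamma_1$ and $\nu=\frac12(\gamma_1+\gamma_2)$. A continuous selection must choose $\tau_\nu$, which is a.s.\ positive. Let $a_n\to\gamma_1$ in $\mathcal W_2$ be finitely supported. Every embedding from $\frac12(a_n+\gamma_1)$ to $\frac12(a_n+\gamma_2)$ vanishes with probability at least $\frac12$, and so does every limit.
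\item[(iii)] When all martingale couplings are allowed, a continuous selection need not exist even for fixed $\mu$. The limit pair in \cite{BrJu} lies on a line and has several martingale couplings. Take any of them, $\pi$, and rotate each $\pi_x$ about $x$ by the same small angle. The projection argument of \cite[Lemma 1.1]{BrJu} shows that the result is the only martingale coupling of its marginals. A continuous selection would therefore have to equal every such $\pi$.
\end{itemize}
\end{remark}

\begin{thebibliography}{99}
\bibitem{An} A. Ancona, Elliptic operators, conormal derivatives and positive parts of functions, \emph{J. Funct. Anal.} 257 (2009).
\bibitem{BaPa} J. Backhoff-Veraguas and G. Pammer, Stability of martingale optimal transport and weak optimal transport, \emph{Ann. Appl. Probab.} 32 (2022).
\bibitem{BaCh74} J. R. Baxter and R. V. Chacon, Potentials of stopped distributions, \emph{Illinois J. Math.} 18 (1974).
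\bibitem{BaCh77} J. R. Baxter and R. V. Chacon, Compactness of stopping times, \emph{Z. Wahrsch. Verw. Gebiete} 40 (1977).
\bibitem{BaDaMo} J. R. Baxter, G. Dal Maso and U. Mosco, Stopping times and $\Gamma$-convergence, \emph{Trans. Amer. Math. Soc.} 303 (1987).
\bibitem{BeCoHu} M. Beiglb\"ock, A. M. G. Cox and M. Huesmann, Optimal transport and Skorokhod embedding, \emph{Invent. Math.} 208 (2017).
\bibitem{BeHaPa} M. Beiglb\"ock, M. Hasenbichler and G. Pammer, Bass martingales need not stretch, arXiv:2611.06758.
\bibitem{BeJoMaPa} M. Beiglb\"ock, B. Jourdain, W. Margheriti and G. Pammer, Approximation of martingale couplings on the line in the weak adapted topology, arXiv:2101.02517.
\bibitem{BeJu} M. Beiglb\"ock and N. Juillet, On a problem of optimal transport under marginal martingale constraints, \emph{Ann. Probab.} 44 (2016).
\bibitem{Bl} D. Blackwell, Equivalent comparisons of experiments, \emph{Ann. Math. Statist.} 24 (1953).
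\bibitem{BrPo} H. Brezis and A. C. Ponce, Kato's inequality when $\Delta u$ is a measure, \emph{C. R. Math. Acad. Sci. Paris} 338 (2004).
\bibitem{BrHu} M. Br\"uckerhoff and M. Huesmann, Shadows and barriers, arXiv:2103.03620.
\bibitem{BrJu} M. Br\"uckerhoff and N. Juillet, Instability of martingale optimal transport in dimension $d\geq2$, arXiv:2101.06964.
\bibitem{CiMu} D. Cioranescu and F. Murat, Un terme \'etrange venu d'ailleurs, in \emph{Coll\`ege de France Seminar II}, Pitman, 1982.
\bibitem{CoHoOb} A. M. G. Cox, D. Hobson and J. Ob\l\'oj, Time-homogeneous diffusions with a given marginal at a random time, \emph{ESAIM Probab. Stat.} 15 (2011).
\bibitem{DaLo} G. Dal Maso and P. Longo, $\Gamma$-limits of obstacles, \emph{Ann. Mat. Pura Appl.} 128 (1981).
\bibitem{Er} E. Ercan, Vector balancing in convex order, arXiv:2609.38228.
\bibitem{FaFi} N. Falkner and P. J. Fitzsimmons, Stopping distributions for right processes, \emph{Probab. Theory Related Fields} 89 (1991).
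\bibitem{Fi} P. J. Fitzsimmons, Skorokhod embedding by randomized hitting times, in \emph{Seminar on Stochastic Processes 1990}, Birkh\"auser, 1991.
\bibitem{Fu} B. Fuglede, Some properties of the Riesz charge associated with a $\delta$-subharmonic function, \emph{Potential Anal.} 1 (1992).
\bibitem{GhKiLi} N. Ghoussoub, Y.-H. Kim and T. Lim, Optimal Brownian stopping when the source and target are radially symmetric distributions, arXiv:1906.11635.
\bibitem{GhKiPa} N. Ghoussoub, Y.-H. Kim and A. Z. Palmer, A solution to the Monge transport problem for Brownian martingales, arXiv:1903.00527.
\bibitem{Gu} G. Guo, A stability result on optimal Skorokhod embedding, arXiv:1701.08204.
\bibitem{HaNe} W. Hansen and I. Netuka, Convexity properties of harmonic measures, \emph{Adv. Math.} 218 (2008).
\bibitem{La} N. S. Landkof, \emph{Foundations of Modern Potential Theory}, Springer, 1972.
\bibitem{MaWi} F. Mattesini and J. Wiesel, On the continuity of martingale optimal transport in higher dimensions, arXiv:2611.16429.
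\bibitem{Ro} H. Rost, The stopping distributions of a Markov process, \emph{Invent. Math.} 14 (1971).
\bibitem{So} K. Sokolov, Markovization of randomized stopping times, arXiv:2609.24652.
\bibitem{To} E. N. Torgersen, Comparison of experiments when the parameter space is finite, \emph{Z. Wahrsch. Verw. Gebiete} 16 (1970).
\bibitem{Wi} J. Wiesel, Continuity of the martingale optimal transport problem on the real line, \emph{Ann. Appl. Probab.} 33 (2023).
\end{thebibliography}
\end{document}
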